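\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\DUGS}{K_{\mathrm{DUGS}}}
\newcommand{\kr}{\kappa_{\mathrm{r}}}

\title{Why does Gibbs sampling converge quickly on attractive Gaussians?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian distribution is called attractive if its precision matrix has no positive off-diagonal entry. Luu et al.\ showed that on such a target the deterministic-scan Gibbs sampler has error $O(e^{-t/\kappa})$ after $t$ sweeps, where $\kappa$ is the condition number and the error is measured in total variation, Wasserstein or $\chi^2$ divergence. We give a one-page, self-contained proof of this theorem. Expanding the matrix of $t$ sweeps shows that it is bounded entrywise by the tail of a geometric series. A coupling and a pointwise comparison of two densities then handle all the divergences. The proof needs no random-scan comparison, Perron--Frobenius theory, or spectral analysis of the sweep matrix. Because its estimates hold at finite $t$, it also yields an explicit mixing time bound.
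\end{abstract}

\section{INTRODUCTION}

Gaussian targets are a standard test case for comparing Markov chain Monte Carlo algorithms. In their comparison of Gibbs sampling with Hamiltonian Monte Carlo, \citet[Theorem 4.1]{luu} showed that the deterministic update Gibbs sampler (DUGS) converges on attractive Gaussians at a rate controlled by the condition number alone, whatever the dimension.

Their proof has two stages. The first bounds the spectral radius of the matrix $B$ describing one sweep, by estimating the rate of the \emph{random-scan} sampler and then comparing the two scans. The second converts this into divergence bounds through separate calculations for total variation, Wasserstein distance and $\chi^2$. Together, the stages import five results from \citet{roberts} and two from \citet{li}.

Our contribution is a proof in which each stage takes a few lines and none of these results is needed. For the first stage, let $A$ be the matrix of partial correlations, with zero diagonal. Multiplying out gives
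\[
  0\le B^t\le A^t+A^{t+1}+\cdots \qquad\text{entrywise},
\]
and $\|A\|\le 1-1/\kappa$, so it only remains to sum a geometric series. For the second stage, a chain started at a point has smaller covariance than the target. Its density therefore lies below a translate of the target density times a constant close to one, which bounds $\chi^2$ and total variation. The Wasserstein bounds come from running two chains with the same noise.

The expansion is an instance of the \emph{walk-sum} method for Gaussian graphical models \citep{malioutov,chandrasekaran}, and the coupling is standard. Section~\ref{sec:rates} discusses these sources and the other routes to the theorem that the literature offers. The proof is in Appendix~\ref{app:main}.

\section{BACKGROUND}

Throughout, $\pi=\N(\mu,\Sigma)$ is a non-degenerate Gaussian on $\R^d$ with precision matrix $Q=\Sigma^{-1}$. We use the same symbol for a distribution and its density. The Euclidean norm and its operator norm are both written $\|\cdot\|$. For vectors and matrices, $\le$ and $|\cdot|$ act entrywise, while $\preceq$ is the positive semidefinite order.

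\subsection{Gibbs sampling}

One \emph{sweep} of DUGS redraws coordinates $1,\dots,d$ in turn, each from its conditional distribution under $\pi$ given the current values of the others. Each redraw preserves $\pi$, and hence so does the kernel $\DUGS$ of a sweep. For a starting point $x$, we abbreviate $\pi_t=\DUGS^t(x,\cdot)$.

\subsection{Divergences}

For a density $\nu$, set
\[
  \TV(\nu,\pi)=\frac12\int|\nu-\pi|,\qquad
  \chi^2(\nu,\pi)=\int\frac{(\nu-\pi)^2}{\pi}=\int\frac{\nu^2}{\pi}-1,
\]
and let $\W_p(\nu,\pi)$ be the infimum of $(\E\|X-Y\|^p)^{1/p}$ over all couplings of $X\sim\nu$ and $Y\sim\pi$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  \W_1\le\W_2,\qquad \TV\le\tfrac12\sqrt{\chi^2}.
\end{equation}

\subsection{Condition numbers}

The \emph{condition number} is $\kappa=\kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, which also equals $\lambda_{\max}(Q)/\lambda_{\min}(Q)$. Following \citet{luu}, the \emph{residual condition number} is $\kr=\inf_C\kappa(C\Sigma C)$, where $C$ ranges over invertible diagonal matrices. Thus $1\le\kr\le\kappa$.

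\section{SWEEPS AS SUMS OF WORDS}

Suppose that $\mu=0$ and that $Q$ has unit diagonal, as can be arranged by shifting and rescaling the coordinates. Write
\[
  Q=I-A,\qquad A=L+U,
\]
where $L$ and $U$ are the strictly lower and strictly upper triangular parts of $A$. Under $\theta\sim\pi$, the conditional law of $\theta_j$ given the other coordinates is $\N(\sum_k A_{jk}\theta_k,1)$. When coordinate $j$ is redrawn, those with $k<j$ hold their new values and those with $k>j$ their old ones. The chain therefore satisfies $X_t=LX_t+UX_{t-1}+\xi_t$, with independent $\xi_t\sim\N(0,I)$. Equivalently,
\begin{equation}\label{eq:sweep}
  X_t=BX_{t-1}+(I-L)^{-1}\xi_t,\qquad B=(I-L)^{-1}U.
\end{equation}
This is the familiar description of DUGS as a Gauss--Seidel iteration with noise \citep{goodman,roberts,fox}.

To see the idea of the proof, take $d=2$. Then $B=U+LU$, and
\[
  B^2=UU+ULU+LUU+LULU.
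\]
Read these terms as \emph{words} in the letters $L$ and $U$. The first appears in the expansion of $(L+U)^2$, the next two in that of $(L+U)^3$, and the last in that of $(L+U)^4$. For an attractive target every word is a non-negative matrix, so adding the missing words gives $B^2\le A^2+A^3+A^4$. The same reasoning works for all $d$ and $t$, because each sweep contributes at least one letter and no word is produced twice.

\section{THEORY}

\subsection{Convergence rates}\label{sec:rates}

\paragraph{Gibbs convergence rate}
The following is Theorem 4.1 of \citet{luu}. The last sentence is a strengthening that our proof gives at no extra cost.

\begin{theorem}\label{thm:main}
Suppose that $\pi=\N(\mu,\Sigma)$ satisfies $(\Sigma^{-1})_{jk}\le0$ whenever $j\ne k$. Then, for each $x\in\R^d$ and each $\mathrm{D}\in\{\TV,\W_1,\W_2,\chi^2\}$,
\[
  \mathrm{D}\big(\DUGS^t(x,\cdot),\pi\big)=O\big(e^{-t/\kappa}\big),\qquad t\to\infty.
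\]
For $\mathrm{D}=\chi^2$, the bound improves to $O(e^{-2t/\kappa})$.
\end{theorem}

\paragraph{Spectral routes}
The first stage of the original proof can already be shortened using classical results on the Gauss--Seidel method. Writing $\rho$ for the spectral radius, in our setting \citet{stein} give $\rho(B)\le\rho(A)$, and \citet{varga} gives $\rho(B)\le\rho(A)/(2-\rho(A))$; see also \citet{gurbuzbalaban}. These results rest on Perron--Frobenius theory, and a further step is needed to pass from $\rho(B)$ to the powers of the non-symmetric matrix $B$. For spin systems, \citet{hayes} and \citet{dyer} bound the mixing time of a systematic scan through a norm of an influence matrix, which plays the role of $A$. The latter authors use a Perron vector of a perturbed matrix, together with a lower bound on its entries. Our Lemma~\ref{lem:words} bounds $\|B^t\|$ directly, with no eigenvector to construct and no irreducibility condition to arrange.

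\paragraph{Walk-sums}
The closest precedents for Lemma~\ref{lem:words} concern deterministic algorithms. \citet{malioutov} expand Gaussian means and covariances as sums over walks weighted by partial correlations. \citet{chandrasekaran} prove convergence of iterations including block Gauss--Seidel by tracking which walks have been counted, and \citet{ozdaglar} bound the error of an asynchronous linear solver by the total weight of long walks. We apply the same principle, using words to avoid keeping track of individual walks.

\paragraph{From matrices to divergences}
The Gaussian form of $\pi_t$ is given by \citet{roberts}, and \citet{morzfeld} obtain mean square bounds by coupling for block-tridiagonal targets. The $\chi^2$ divergence can be treated through its closed form for two general Gaussians \citep[Section 5.3.2]{sanz}. The density comparison in our proof reduces it to the case of equal covariances, where one only has to complete a square.

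\subsection{Diagonal preconditioning and mixing times}

The condition number enters our proof through a single matrix inequality, which is unaffected by rescaling the coordinates. This recovers Proposition 4.2 of \citet{luu}.

\begin{proposition}\label{prop:residual}
Theorem~\ref{thm:main} remains true with $\kr$ in place of $\kappa$.
\end{proposition}

As \citet[Appendix C.2]{luu} point out, an asymptotic rate does not determine a mixing time, since the implied constant may depend on $d$ and $\kappa$. Here the constants can be read off the proof.

\begin{proposition}\label{prop:finite}
In the setting of Theorem~\ref{thm:main}, put $R^2=(x-\mu)^\top Q(x-\mu)$ and $\delta_t=2\kr^3e^{-2t/\kr}$. For every $t\ge1$,
\begin{align*}
  \W_2^2(\pi_t,\pi)&\le\|\Sigma\|\,(d+R^2)\,\delta_t,\\
  \chi^2(\pi_t,\pi)&\le\exp\big((2d+R^2)\,\delta_t\big)-1\qquad\text{if }\delta_t\le\tfrac12.
\end{align*}
In particular, for $0<\epsilon\le1$ we have $\chi^2(\pi_t,\pi)\le\epsilon$ whenever
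\[
  t\ge\frac{\kr}{2}\log\frac{4\kr^3(2d+R^2)}{\epsilon}.
\]
\end{proposition}

\section{DISCUSSION}

The proof explains why the rate does not involve the dimension. To influence the state after $t$ sweeps, the starting point must act through a product of at least $t$ partial correlations, and the matrix collecting all such products has norm at most $\kappa(1-1/\kappa)^t$.

The sign condition is used only in Lemma~\ref{lem:words}. The rest of the argument turns any decay of $\|B^t\|$ into bounds on the four divergences, for any Gaussian target. For example, substituting Varga's sharper spectral bound would double the exponents in Theorem~\ref{thm:main}, at the price of the additional theory and of the explicit constants.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

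\begin{proof}
Let $\Delta=\operatorname{diag}(Q_{11},\dots,Q_{dd})$. Since $Q\succeq\lambda_{\min}(Q)I$ and each $Q_{jj}\le\lambda_{\max}(Q)$,
\begin{equation}\label{eq:kappa}
  Q\succeq\Delta/\kappa.
\end{equation}
The map $\theta\mapsto\Delta^{1/2}(\theta-\mu)$ acts on each coordinate separately, so it carries DUGS to DUGS for the transformed target. It preserves $\TV$ and $\chi^2$, and changes $\W_1$ and $\W_2$ by at most a constant factor. The new precision matrix is $\Delta^{-1/2}Q\Delta^{-1/2}$. Keeping the original value of $\kappa$, we may therefore assume that $\mu=0$ and $Q=I-A\succeq I/\kappa$, where $A\ge0$ has zero diagonal. Lemma~\ref{lem:words} below then gives $\|B^t\|\le\kappa e^{-t/\kappa}$.

For $t\ge1$, iterating \eqref{eq:sweep} from $x$ gives
\[
  X_t=B^tx+Z_t,\qquad Z_t=\sum_{s=1}^tB^{t-s}(I-L)^{-1}\xi_s\sim\N(0,\Sigma_t).
\]
The covariance $\Sigma_t$ is positive definite because that of the term $s=t$ is. Let $Y\sim\pi$ be independent of the noise. Sweeps preserve $\pi$, so $B^tY+Z_t\sim\pi$. Taking covariances,
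\begin{equation}\label{eq:cov}
  \Sigma_t=\Sigma-B^t\Sigma(B^t)^\top\preceq\Sigma.
\end{equation}

\paragraph{Wasserstein bounds.}
The pair $(B^tx+Z_t,\,B^tY+Z_t)$ couples $\pi_t$ with $\pi$, so
\[
  \W_1(\pi_t,\pi)\le\W_2(\pi_t,\pi)\le\|B^t\|\,(\E\|x-Y\|^2)^{1/2}=O(e^{-t/\kappa}).
\]

\paragraph{Chi-squared and TV bounds.}
Put $m=B^tx$, so that $\pi_t=\N(m,\Sigma_t)$. By \eqref{eq:cov} we have $\Sigma_t^{-1}\succeq Q$, and comparing exponents gives
\[
  \pi_t(z)\le\Big(\frac{\det\Sigma}{\det\Sigma_t}\Big)^{1/2}\pi(z-m),\qquad z\in\R^d.
\]
Completing the square shows that $\pi(z-m)^2/\pi(z)=e^{m^\top Qm}\,\pi(z-2m)$. Hence
\begin{equation}\label{eq:chi}
  1+\chi^2(\pi_t,\pi)=\int\frac{\pi_t^2}{\pi}\le\frac{\det\Sigma}{\det\Sigma_t}\,e^{m^\top Qm}.
\end{equation}
Both $m^\top Qm$ and $\Sigma-\Sigma_t$ are $O(\|B^t\|^2)$, and the determinant is a polynomial in the entries. The right side of \eqref{eq:chi} is therefore $1+O(e^{-2t/\kappa})$. This proves the $\chi^2$ bound, and the $\TV$ bound follows from \eqref{eq:cs}.
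\end{proof}

\begin{lemma}\label{lem:words}
Let $A=L+U\ge0$ be symmetric, with $L$ strictly lower triangular and $U$ strictly upper triangular. If $I-A\succeq I/\kappa$ for a number $\kappa\ge1$, then $B=(I-L)^{-1}U$ satisfies
\[
  \|B^t\|\le\kappa(1-1/\kappa)^t\le\kappa e^{-t/\kappa},\qquad t\ge1.
\]
\end{lemma}

\begin{proof}
Every unit vector $v$ has $|v^\top Av|\le|v|^\top A|v|\le1-1/\kappa$. As $A$ is symmetric, $\|A\|\le1-1/\kappa$.

Since $L^d=0$, we have $(I-L)^{-1}=I+L+\dots+L^{d-1}$, and so
\[
  B^t=\sum_{0\le j_1,\dots,j_t<d}L^{j_1}U\,L^{j_2}U\cdots L^{j_t}U.
\]
The terms are words in the letters $L,U$ of length at least $t$. They are distinct as words, because the positions of the $U$'s determine $j_1,\dots,j_t$. On the other hand, $A^k=(L+U)^k$ is the sum of all words of length $k$, and every word is a non-negative matrix. Thus
\[
  0\le B^t\le\sum_{k\ge t}A^k.
\]
Whenever $0\le M\le N$, we have $|Mv|\le N|v|$ for all $v$, and so $\|M\|\le\|N\|$. Consequently,
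\[
  \|B^t\|\le\sum_{k\ge t}(1-1/\kappa)^k=\kappa(1-1/\kappa)^t.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:residual}}

\begin{proof}
Let $C$ be diagonal and invertible. Applied to the covariance $C\Sigma C$, inequality \eqref{eq:kappa} reads $C^{-1}QC^{-1}\succeq C^{-1}\Delta C^{-1}/\kappa(C\Sigma C)$, that is, $Q\succeq\Delta/\kappa(C\Sigma C)$. Letting $\kappa(C\Sigma C)$ tend to its infimum gives $Q\succeq\Delta/\kr$. The proof of Theorem~\ref{thm:main} used $\kappa$ only through \eqref{eq:kappa}, so it applies with $\kr$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Work in the normalized coordinates of Appendix~\ref{app:main}, with $\kr$ in place of $\kappa$. The value of $R$ is unchanged, and $I/\kr\preceq Q\preceq2I$ because $\|A\|\le1-1/\kr$. By Lemma~\ref{lem:words}, the matrix $G=Q^{1/2}B^tQ^{-1/2}$ satisfies
\[
  \|G\|^2\le2\kr\|B^t\|^2\le\delta_t.
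\]
The difference $V=B^t(x-Y)$ of the coupled chains therefore obeys
\[
  \E[V^\top QV]\le\delta_t\,\E[(x-Y)^\top Q(x-Y)]=\delta_t(R^2+d).
\]
The form $V^\top QV$ has the same value in the original coordinates, where $\|V\|^2\le\|\Sigma\|\,V^\top QV$. This gives the $\W_2$ bound.

Next, $m^\top Qm=\|GQ^{1/2}x\|^2\le\delta_tR^2$, while \eqref{eq:cov} gives $Q^{1/2}\Sigma_tQ^{1/2}=I-GG^\top\succeq(1-\delta_t)I$. For $\delta_t\le1/2$ it follows that
\[
  \frac{\det\Sigma}{\det\Sigma_t}\le(1-\delta_t)^{-d}\le e^{2d\delta_t}.
\]
Substituting into \eqref{eq:chi} gives the $\chi^2$ bound. Finally, the stated condition on $t$ is equivalent to $(2d+R^2)\delta_t\le\epsilon/2$. It implies $\delta_t\le1/2$, and hence $\chi^2(\pi_t,\pi)\le e^{\epsilon/2}-1\le\epsilon$.
\end{proof}

\end{document}
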